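# The Optimal Budget of Exploratory Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In exploratory machine learning, the training labels conceal a class that the observed features cannot reveal, and the learner buys values of $K$ candidate features in order to expose it. For kernel models of norm $\Lambda$, training with one known feature takes about $\Lambda^2$ queries. Existing guarantees for an unknown best feature require about $K\Lambda^2$. This paper determines the budget that is actually needed. If the final predictor may read $s$ candidates, then at any fixed small excess risk the minimax budget is, up to logarithmic factors,
$$\frac{K\Lambda^2}{\min\{s,\ \sqrt K,\ \Lambda^{2/3}\}}.$$
In particular, for $K\le\Lambda^{4/3}$ and $s\ge\sqrt K$, not knowing the best feature costs a factor $\sqrt K$ rather than $K$. The upper bound holds for all bounded kernels and all distributions, without a gap condition. It also extends to the best set of $k$ interacting features. The lower bound holds against all adaptive learners, already for scalar features and the Gaussian kernel.

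## 1. Introduction

Suppose a plant logs every machine failure as one of two known faults. A third fault exists, but no installed sensor separates it from the others, so its instances carry the wrong labels. The engineers have a list of $K$ further measurements that might expose it, and each must be paid for on every record where it is taken. How many measurements do they need?

Zhao, Shan, Zhang and Zhou [1] formalized this task as *exploratory machine learning* (ExML). They train a kernel rejection model for each candidate feature and compare the models, by uniform allocation or by median elimination. Uniform allocation has an excess-risk term of order $\Lambda\sqrt{K/B}$ under budget $B$. Median elimination improves it to $\Lambda\sqrt{\log K/B}$, but only once $B$ exceeds a launch budget of order $K\Lambda^2\log K/\Delta^2$, where $\Delta\le1$ is the optimality gap. Both guarantees therefore start at a budget large enough to train with every candidate.

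We show that this cost comes from insisting on *one* winning feature. A learner that may keep several features can match the best single feature at a polynomially smaller cost, without identifying it. Up to logarithmic factors, the optimal budget is as follows.

| Smallest of $s,\sqrt K,\Lambda^{2/3}$ | Optimal budget |
|---|---|
| $s$ | $K\Lambda^2/s$ |
| $\sqrt K$ | $\sqrt K\,\Lambda^2$ |
| $\Lambda^{2/3}$ | $K\Lambda^{4/3}$ |

The learner fully trains an ensemble on about $\rho$ randomly chosen candidates, at cost $\rho\Lambda^2$. It continues until a typical candidate can no longer improve the ensemble. It then discards all such candidates, using a test that costs only $\Lambda^2/\rho$ queries each, and repeats. Balancing $\rho\Lambda^2$ against $K\Lambda^2/\rho$ gives the square root.

## 2. ExML with Several Retained Features

### 2.1. Problem Formulation

**Data and budget.** An example is a pair $(\mathbf x,y)\sim\mathcal D$, with $\mathbf x=(x,z_1,\dots,z_K)$ and perceived label $y\in\{\pm1\}$. The learner draws independent examples and sees $(x,y)$ for free. Reading one candidate $z_i$ on one example costs one unit, and queries may be adaptive.

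**Models.** There are $J$ models. Model $a$ has a known feature map $\Phi_a$ into a separable Hilbert space, with $\|\Phi_a\|\le1$. The map depends on $x$ and on at most $k$ candidates. For $\Lambda\ge1$, the hypothesis class of model $a$ is
$$\mathcal F_a=\{\mathbf x\mapsto W\Phi_a(\mathbf x)\in\mathbb R^q:\ \|W\|_{\rm HS}\le\Lambda\}.$$
The setting of [1] is $J=K$, $k=1$ and $q=2$, with model $i$ reading $(x,z_i)$. Bounding the two rows of $W$ separately, as is done there, changes $\Lambda$ by at most a factor $\sqrt2$.

**Risks.** A rejection rule outputs $+1$, $-1$ or *hidden class*. For $\theta\in(0,1/2)$, its risk is
$$R=\Pr[\text{it outputs }-y]+\theta\Pr[\text{it outputs hidden class}].$$
For a pair $f=(h,g)$, let $R^{surr}(f)$ be the expectation of the surrogate loss of [2],
$$\ell_{surr}((h,g),y)=\max\Big\{1+\tfrac12(g-yh),\ \theta\big(1-\tfrac{g}{1-2\theta}\big),\ 0\Big\}.$$

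### 2.2. The Minimax Budget

Take the setting of [1]. Let $B^*(K,\Lambda,s)$ be the least $B$ with the following property. For every choice of feature maps, some learner makes at most $B$ queries, returns a rule $\hat f$ that depends on $x$ and at most $s$ candidates, and satisfies
$$R(\hat f)\le\min_{i}\inf_{f\in\mathcal F_i}R^{surr}(f)+\varepsilon \tag{1}$$
with probability at least $2/3$, for every $\mathcal D$. This is the form of the guarantees in [1], whose benchmark $R_1^*+R_{ap}$ is the least surrogate risk attainable with the best feature.

## 3. The Approach

The approach has a rejection model, a feature exploration procedure and a cascade. Fix $\varepsilon,\delta\in(0,1/2]$ and a trade-off parameter $\rho\in[1,\Lambda^{2/3}]$, and set
$$\alpha=\frac{\varepsilon}{10},\qquad n=\frac{\Lambda^2}{\rho},\qquad H=\frac{16\rho}{\alpha},\qquad \eta=\frac{\alpha}{800H},\qquad L=\log\frac{2J\Lambda}{\varepsilon\delta}.$$
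Write $[u]$ for $u$ clipped to $[-2H,2H]$, and put $\psi_c(u)=[u]-c\eta[u]^2$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1. Rejection Model

We learn a score $\hat p(\mathbf x)\in[0,1]$ and act as if it were the probability of $y=+1$.

Call a loss $\ell:\mathbb R^q\times\{\pm1\}\to[0,\infty)$ *$G$-regular* if:

- it is convex and $G$-Lipschitz in its first argument, with $\ell(0,\pm1)\le G$;
- for every $p\in[0,1]$, the function $p\ell(\cdot,1)+(1-p)\ell(\cdot,-1)$ has a minimizer $u_\ell(p)$ with $\ell(u_\ell(p),\pm1)\le G$.

Denote the minimum value by $\underline\ell(p)$. The prediction for the loss $\ell$ is $u_\ell(\hat p)$.

The loss $\ell_{surr}$ is regular with $G=\max\{3,\theta/(1-2\theta)\}$. To see this, consider the three actions
$$(h,g)=\big(\pm(3-2\theta),\,1-2\theta\big)\quad\text{and}\quad\big(0,\,-2(1-\theta)(1-2\theta)\big).$$
Their surrogate losses are exactly $3-2\theta$ times the losses of predicting $\pm1$ and of rejecting. At $p\in\{\theta,1-\theta\}$, every action has expected loss at least
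$$\theta(2+g)+\theta(1-2\theta-g)=\theta(3-2\theta).$$
Since $\underline\ell$ is concave and nonnegative, $\underline\ell(p)=(3-2\theta)\min\{p,1-p,\theta\}$.

Hence $\hat f=u_{\ell_{surr}}(\hat p)$ can be taken to be Chow's rule [3], which reports the hidden class when $\theta<\hat p<1-\theta$. It satisfies
$$R^{surr}(\hat f)=(3-2\theta)R(\hat f). \tag{2}$$

### 3.2. Feature Exploration

Let $V$ be a random vector in the unit ball, supported on at most $m$ points. We call $V$

- *informative* if $\mathbb E\min\{\langle w,V\rangle,1\}\ge\alpha$ for some $\|w\|\le\Lambda$;
- *useful* if $\mathbb E\,\psi_1(\langle w,V\rangle)\ge\alpha/32$ for some $\|w\|\le3\Lambda$.

For fixed $\alpha$, an informative model offers a constant improvement. A useful one need only offer an improvement of order $1/\rho$. This gap allows a test with far fewer than $\Lambda^2$ samples.

**Screening test.** Put $L'=\log(2m\Lambda/(\alpha\delta))$ and draw $n'=\lceil CnL'/\alpha\rceil$ copies $V_1,\dots,V_{n'}$. Let
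$$\hat\Sigma=\frac1{n'}\sum_lV_l\otimes V_l,\qquad A=\hat\Sigma+I/n.$$
Let $\mathcal N$ be the finite set of vectors $\frac1{n'}\sum_l\tilde c_lA^{-1}V_l$ of norm at most $3\Lambda$ whose coefficients satisfy $\tilde c_l\in H\mathbb Z$ and $|\tilde c_l|\le\Lambda+H$, with at most $24n'/H$ of them nonzero. Run two checks on fresh copies of $V$.

- **(T1)** Estimate $\chi=\sqrt\rho\,\|A^{-1/2}\mathbb EV\|$ within $\alpha/32$, using Lemma 4. The check fires if the estimate is at least $3\alpha/32$.
- **(T2)** Draw $\lceil24\log(8|\mathcal N|/\delta)/(\eta\alpha)\rceil$ copies. The check fires if the sample mean of $\psi_2(\langle\tilde w,V\rangle)$ is at least $\alpha/4$ for some $\tilde w\in\mathcal N$.

The test *keeps* $V$ if either check fires.

**Algorithm 1 (exploration of a distribution $P$ over examples).**

1. Draw a pool of $m=\lceil C\Lambda^2L/\alpha^4\rceil$ examples from $P$, and write $\hat{\mathbb E}$ for the pool average. Set $F=0$ and make every model active. At all times, the weight of an example is $\omega=\min\{1,e^{-yF(\mathbf x)}\}$. Let $V_a=y\Phi_a(\mathbf x)$ for a pool example drawn with probability proportional to $\omega$.
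2. If $\hat{\mathbb E}\omega\le1-\alpha$, return $F$.
3. Draw $M=\lceil CL\rceil$ active models uniformly with replacement, and buy their features on the whole pool. If a drawn $V_a$ is useful, with witness $w$, add $\eta[\langle w,\Phi_a\rangle]$ to $F$ and go to step 2.
4. Otherwise screen $V_a$ for all active $a$, using the same random pool examples for all of them. Deactivate the models that are not kept. If no model is active, or if this was screening number $\lfloor\log_2J\rfloor+1$, return *none*. Otherwise go to step 2.

A returned function is used through $S(F)$, where $S(u)=\operatorname{sign}(u)(1-e^{-|u|})$.

### 3.3. Model Cascade

Let $\gamma=1/\lceil2^{17}\alpha^{-7}\rceil$. The cascade maintains a partition of the instance space, initially with one cell.

To *estimate* a partition means to estimate the joint law of cell and label within $\ell_1$ distance $\gamma^2$, from fresh examples. This gives an estimated mass $\hat\pi_c$ and an estimated frequency $\hat p_c$ of the label $+1$ for each cell $c$. A cell is *mixed* if $\hat\pi_c\ge\alpha\gamma$ and $\alpha\le\hat p_c\le1-\alpha$.

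There are at most $\gamma^{-2}$ layers, each of which proceeds as follows.

1. Estimate the partition. For each mixed cell $c$, run Algorithm 1 on the equal mixture of $\mathcal D(\cdot\mid c,y=1)$ and $\mathcal D(\cdot\mid c,y=-1)$.
2. If every run returns *none*, stop. Output the score $\hat p$ that equals $\hat p_c$ on each cell $c$.
3. Otherwise take one cell that returned a function $F$. Split it by the value of $S(F)$, rounded toward zero to a multiple of $\alpha^2/32$. Estimate the refined partition, and merge cells whose values $\hat p_c$ round to the same multiple of $\gamma$.

Subroutines are run with their confidence parameter divided by a constant times the maximum number of calls. This changes $L$ by only a constant factor.

## 4. Theoretical Analysis

We give the upper bound, then the matching lower bound, and finally a polynomial-time variant. All proofs are in Appendix A.

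### 4.1. The Budget of the Approach

**Lemma 1 (Screening).** *The screening test uses $O(\Lambda^2L'^2/(\rho\alpha^3))$ copies of $V$. With probability at least $1-\delta$, it keeps $V$ if $V$ is informative, and it keeps $V$ only if $V$ is useful.*

**Lemma 2 (Exploration).** *Algorithm 1 makes $O\big((K/\rho+k\rho)\Lambda^2L^3/\alpha^6\big)$ queries, and its function $F$ involves $O(\rho/\alpha^2)$ models. With probability at least $1-\delta$:*

1. *if it returns $F$, then $\mathbb E_P[yS(F)]\ge\alpha^2/16$;*
2. *if it returns none, then $\mathbb E_P\min\{y\langle w,\Phi_a\rangle,1\}\le3\alpha$ for all $a$ and all $\|w\|\le\Lambda$.*

**Theorem 1 (Upper bound).** *For every $\rho\in[1,\Lambda^{2/3}]$, the cascade makes at most*
$$\operatorname{poly}(1/\varepsilon)\cdot\Big(\frac K\rho+k\rho\Big)\Lambda^2L^3$$
*queries, and $\hat p$ depends on at most $\operatorname{poly}(1/\varepsilon)\,k\rho$ candidates. For every $\mathcal D$, with probability at least $1-\delta$, the following holds simultaneously for all $G$ and all $G$-regular losses:*
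$$\mathbb E\,\ell(u_\ell(\hat p),y)\le\min_a\inf_{f\in\mathcal F_a}\mathbb E\,\ell(f,y)+G\varepsilon .$$

In particular, one exploration serves every rejection threshold $\theta$.

**Remark 1 (Recovering the hidden class).** Suppose the true class is determined by $\mathbf x$, the known classes are labeled correctly, and the hidden class is labeled by an independent fair coin. The Bayes rule then outputs the true class, and any other output adds at least $\min\{\theta,\frac12-\theta\}$ to the conditional risk. Let $R^*$ be the Bayes risk, and let
$$\mathcal A=\min_a\inf_{\mathcal F_a}R^{surr}-(3-2\theta)R^*$$
be the approximation error for the surrogate. Theorem 1 and (2) give
$$\Pr[\hat f\ne\text{true class}]\le\frac{\mathcal A+G\varepsilon}{(3-2\theta)\min\{\theta,\frac12-\theta\}}.$$

**Remark 2 (Interacting features).** The case $k>1$ is left for future work in [1]. Take one model for each $k$-subset of the candidates, with an arbitrary kernel on it, so that $\log J\le k\log K$. For fixed $\varepsilon$, Theorem 1 competes with the best subset using $\operatorname{poly}(k)\cdot\tilde O(\sqrt K\Lambda^2+K\Lambda^{4/3})$ queries. This includes features that are uninformative individually and informative together.

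### 4.2. Optimality

**Theorem 2 (Lower bound).** *For each $\theta\in(0,1/2)$ there are $c_\theta,\Lambda_\theta>0$ such that, for $\varepsilon\le\theta/20$, $\Lambda\ge\Lambda_\theta$ and all $K,s\ge1$,*
$$B^*(K,\Lambda,s)\ge\frac{c_\theta}{\log^6\Lambda}\cdot\frac{K\Lambda^2}{\min\{s,\sqrt K,\Lambda^{2/3}\}}.$$
*This holds even if every candidate is a real number and every kernel is $e^{-(z-z')^2}$.*

The hard instance hides one excellent feature among decoys. Each decoy carries roughly $1/r$ of the needed information, and it looks like the excellent feature for about $\Lambda^2/r$ queries. The learner must either search the decoys, at cost $K\Lambda^2/r$, or learn and retain about $r$ of them, at cost $r\Lambda^2$.

**Theorem 3 (The minimax budget).** *Fix $\theta\in(0,1/2)$ and $\varepsilon\in(0,\theta/20]$. For all $K,s\ge1$ and $\Lambda\ge\Lambda_\theta$,*
$$B^*(K,\Lambda,s)=\tilde\Theta\left(\frac{K\Lambda^2}{\min\{s,\sqrt K,\Lambda^{2/3}\}}\right).$$
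*Here $\tilde\Theta$ hides powers of $\log(K\Lambda)$ and constants that depend on $\theta$ and $\varepsilon$.*

### 4.3. A Polynomial-Time Variant

Theorem 1 concerns queries. Its procedure uses exhaustive search, and its polynomial in $1/\varepsilon$ has high degree. Both can be avoided when the competing predictor has bounded second moment.

**Theorem 4 (Efficient exploration).** *Allow any label space. Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz on $\mathbb R^q$, with $\ell(0,y)$ bounded, and let $1\le\rho\le\Lambda^2$. There is a learner that makes*
$$O_q\left(\Big(\frac{K\Lambda^2}{\rho}+\frac{K\Lambda\sqrt\rho}{\varepsilon^2}+\frac{k\rho\Lambda^2}{\varepsilon^4}\Big)L^3\right)$$
*queries and retains $O(k\rho/\varepsilon^2)$ candidates. With probability at least $1-\delta$, its risk exceeds by at most $\varepsilon$ the risk of every $f\in\bigcup_a\mathcal F_a$ with $\mathbb E\|f\|^2\le\rho$. It runs in time polynomial in $J,K,q,\Lambda,1/\varepsilon$ and $\log(1/\delta)$, given the kernels and the proximal map of $\ell$.*

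**Remark 3 (Dependence on the accuracy).** Take $k=1$, $\varepsilon^{-4}\le K\le(\Lambda/\varepsilon)^{4/3}$ and $\rho=\varepsilon^2\sqrt K$. The budget becomes $\tilde O(\sqrt K\Lambda^2/\varepsilon^2)$. In this range, the excess risk against these competitors is $\tilde O(K^{1/4}\Lambda/\sqrt B)$, compared with the bound $O(K^{1/2}\Lambda/\sqrt B)$ for uniform allocation.

## 5. Related Work

**Exploration and costly features.** The problem is due to [1], which treats candidates as bandit arms. Attribute-efficient learning [4, 5] buys single coordinates of one linear model, whereas each candidate here opens a whole kernel class. For online kernel selection with one kernel evaluated per round, Li and Liao [6] obtain regret with leading term $\tilde O(\Lambda\sqrt{KT})$. This again corresponds to about $K\Lambda^2$ evaluations. We know of no earlier guarantee below this product for arbitrary kernels and distributions.

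**Evaluating without learning.** Kong and Valiant [7] estimate the best attainable linear prediction error from sublinearly many samples, under distributional assumptions. They also propose using this to value new features. Foster, Krishnamurthy and Luo [8] use a related estimator for model selection, and Mambelli et al. [9] screen ensemble candidates by their alignment with the residual. Kothari and Livni [10] relate refutation to improper learning.

**Distribution testing.** The term $\Lambda^{4/3}$ is the kernel counterpart of the $d^{2/3}$ rate of closeness testing [11]. The operator $A^{-1/2}$ plays the role of flattening [12], and it also appears in regularized kernel two-sample tests [13]. Our decoys are built by moment matching [14, 15]. The principle that a weak signal can imitate a strong one underlies the tolerant testing bounds of [16]. Our lower bound must additionally control a learner that combines many decoys.

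**Boosting and omniprediction.** Solving a random subproblem and then looking for violators is Clarkson's idea [17]. The weights in Algorithm 1 are those of MadaBoost [18, 19]. The split-and-merge cascade, and the goal of serving all convex losses at once, come from [20, 21]. Our additions are the screening lemma, its combination with these tools to save queries, and the proof that the resulting trade-off is optimal.

## 6. Conclusion

At fixed accuracy, the budget of ExML is now determined up to logarithmic factors in the number of candidates, the model norm and the number of retained features. In the worst case, selecting one feature costs as much as training with all of them. Retaining $s$ features saves a factor $s$, until the saving reaches $\min\{\sqrt K,\Lambda^{2/3}\}$.

Three questions remain open. We have not determined the optimal dependence on $\varepsilon$. We do not know whether Theorem 1 can be achieved in polynomial time without the moment restriction of Theorem 4. Finally, our lower bound is for the agnostic guarantee (1), and the special label model of Remark 1 may admit a smaller budget.

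## Appendix A. Omitted Proofs

### A.1. Useful Lemmas

**Lemma 3.** *Let $V$ be supported on at most $m$ points of the unit ball. Let $\Sigma=\mathbb E[V\otimes V]$ and $n\ge1$, and form $A=\hat\Sigma+I/n$ from $n'\ge Cn\log(2m/\delta)$ copies. With probability at least $1-\delta$,*
$$\tfrac12(\Sigma+I/n)\preceq A\preceq2(\Sigma+I/n).$$

*Proof.* It suffices to work in the span of the support. The matrices
$$(\Sigma+I/n)^{-1/2}(V_l\otimes V_l+I/n)(\Sigma+I/n)^{-1/2}$$
are independent and positive semidefinite, with mean $I$ and norm at most $n+1$. By the matrix Chernoff inequality [22], their average has spectrum in $[1/2,2]$ except with probability at most $2me^{-n'/(8(n+1))}$. ∎

**Lemma 4.** *Let $n\ge1$ and $0<\lambda\le1$. If $\|\Psi\|^2\le n$ and $\mathbb E[\Psi\otimes\Psi]\preceq2I$, then $\|\mathbb E\Psi\|$ can be estimated within $\lambda$, with probability at least $1-\delta$, from $O(\sqrt n\,\lambda^{-2}\log(2/\delta))$ copies.*

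*Proof.* Let $\mu$ be the mean and $\Xi$ the covariance, so that $\operatorname{tr}\Xi^2\le2n$. Let $X$ be the inner product of two independent averages of $N\ge32\sqrt n/\lambda^2$ copies. Then $\mathbb EX=\|\mu\|^2$ and
$$\operatorname{Var}X=\frac{2\langle\mu,\Xi\mu\rangle}N+\frac{\operatorname{tr}\Xi^2}{N^2}\le\frac{\lambda^2\max\{\lambda,\|\mu\|\}^2}4 .$$
So with probability at least $3/4$ we have $|X-\|\mu\|^2|\le\lambda\max\{\lambda,\|\mu\|\}$. This implies $|\sqrt{X_+}-\|\mu\||\le\lambda$. Take the median of $O(\log(2/\delta))$ repetitions. ∎

**Lemma 5.** *Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. On any $m$ points, the convex hull of $\{\varphi(\langle w,\Phi_a\rangle):a\in[J],\ \|w\|\le\Lambda\}$ has Rademacher complexity at most $\Lambda(1+\sqrt{2\log J})/\sqrt m$.*

*Proof.* For one model, the supremum of the Rademacher average has mean at most $\Lambda/\sqrt m$, by contraction. By bounded differences, it is sub-Gaussian with variance proxy $\Lambda^2/m$. Take the maximum over the $J$ models. Passing to the convex hull does not change the supremum. ∎

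### A.2. Proof of Theorem 1

**Queries.** A partition with $t$ cells can be estimated from $O((t+L)/\gamma^4)$ examples. Let $\pi_c$ and $p_c$ be the true mass and label frequency of cell $c$. A successful estimate satisfies
$$\sum_c\pi_c|\hat p_c-p_c|\le\sum_c\big(|\pi_c-\hat\pi_c|+|\hat\pi_c\hat p_c-\pi_cp_c|\big)\le2\gamma^2. \tag{3}$$
Hence each mixed cell has $\pi_c\ge\alpha\gamma/2$ and $p_c\in[\alpha/2,1-\alpha/2]$.

The pool for a mixed cell can therefore be obtained by rejection sampling from $O(m/(\alpha^2\gamma))$ examples. We abort if this number does not suffice, which by a Chernoff bound has probability $e^{-\Omega(m)}$.

The numbers of layers and cells are $\operatorname{poly}(1/\varepsilon)$. By Lemma 2, every partition thus depends on $\operatorname{poly}(1/\varepsilon)k\rho$ candidates, and this is the cost of locating one example in it. Adding the queries of Lemma 2 gives the stated budget. From now on, assume that all subroutines succeed.

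**Termination.** Consider the potential $\sum_c\pi_cp_c(1-p_c)\in[0,1/4]$. It is the least squared error in predicting $\mathbf 1_{y=1}$ from the cell.

Suppose cell $c$ is split by the rounded function $\tilde S$. Write $\mathbb E_\pm$ for expectation given $c$ and $y=\pm1$. Lemma 2 gives
$$\mathbb E_+\tilde S-\mathbb E_-\tilde S\ge\alpha^2/8-\alpha^2/16=\alpha^2/16.$$
Within $c$, the covariance of $\tilde S$ and $\mathbf 1_{y=1}$ is therefore at least $p_c(1-p_c)\alpha^2/16\ge\alpha^3/64$. Since $|\tilde S|\le1$, Cauchy–Schwarz shows that the split lowers the potential by at least
$$(\alpha\gamma/2)(\alpha^3/64)^2\ge16\gamma^2.$$

After merging, the rounded value of $\hat p_c$ is still available as a predictor. By (3), merging raises the potential by at most $2\cdot2\gamma^2+2\gamma^2=6\gamma^2$. So the cascade stops within $\gamma^{-2}$ layers.

**Mixed cells.** Fix a $G$-regular loss, a function $f=W\Phi_a\in\mathcal F_a$, and a mixed cell $c$ of the final partition. Let $P$ be its balanced distribution.

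We have $\min\{u,1\}=\min_{0\le\omega\le1}(\omega u+1-\omega)$. Apply the minimax theorem to the continuous bi-affine function
$$(w,\omega)\mapsto\mathbb E_P[\omega y\langle w,\Phi_a\rangle+1-\omega]$$
on the weakly compact convex sets $\{\|w\|\le\Lambda\}$ and $\{\omega\in L^2(P):0\le\omega\le1\}$. By part 2 of Lemma 2, there is an $\omega$ with
$$\Lambda\|\mu_+-\mu_-\|+e_++e_-\le6\alpha,\qquad\text{where }\mu_\pm=\mathbb E_\pm[\omega\Phi_a],\quad e_\pm=\mathbb E_\pm[1-\omega].$$
Convexity and nonnegativity of $\ell$ give
$$\ell(W\mu_\pm,\pm1)\le\mathbb E_\pm\big[\omega\ell(f,\pm1)+(1-\omega)\ell(0,\pm1)\big]\le\mathbb E_\pm\ell(f,\pm1)+Ge_\pm .$$
Also $\|W\mu_+-W\mu_-\|\le\Lambda\|\mu_+-\mu_-\|$. Comparing with the constant action $W\mu_+$, we obtain
$$\underline\ell(p_c)\le\mathbb E[\ell(f,y)\mid c]+6G\alpha .$$

**Other cells.** The action $u_\ell(1)$ minimizes $\ell(\cdot,1)$ and loses at most $G$ on the other label. The same holds for $u_\ell(0)$ with the labels exchanged. Thus every cell satisfies
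$$\underline\ell(p_c)\le\mathbb E[\ell(f,y)\mid c]+G\min\{p_c,1-p_c\}.$$
There are at most $1/\gamma+1$ cells. Summing over those that are not mixed,
$$\sum\pi_c\min\{p_c,1-p_c\}\le\alpha\gamma(1/\gamma+1)+\alpha+\gamma^2\le3\alpha .$$

Finally, playing $u_\ell(\hat p_c)$ in cell $c$ costs at most $\underline\ell(p_c)+2G|\hat p_c-p_c|$. By (3), the total excess over $f$ is at most $G(6\alpha+3\alpha+4\gamma^2)\le G\varepsilon$. ∎

### A.3. Proof of Theorem 2

Set
$$d=\lfloor\Lambda^2/200\rfloor,\qquad D=\lceil2\log_2d\rceil,\qquad \tau=\theta/120,\qquad u=\min\{s,\sqrt K\}.$$
For a sufficiently large constant $C_\tau$, put
$$r_1=900D^6u/\tau,\qquad r_2=C_\tau d^{1/3},\qquad r=\min\{r_1,r_2\},\qquad \bar p=r/d .$$
We show that no learner achieves (1) with $B\le K/(400\bar p)$, which proves the theorem. Terms $o(1)$ refer to $d\to\infty$ and are uniform in $K$ and $s$, because $\bar p\le C_\tau d^{-2/3}$.

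**Step 1: instances.** A *source* is a distribution on pairs $(j,\xi)\in[2d]\times\{\pm1\}$. We call $j$ the *site*. Given $K$ sources, let $x$ be constant and $y$ uniform. Independently draw $(j_i,\xi_i)$ from source $i$, and set $z_i=y\xi_ij_i$. Since $y$ is known in training, each new query to feature $i$ gives one fresh draw from source $i$.

Let $\Pi$ be a measure of total mass $2d$ on pairs $(p,v)$ with $0\le\sqrt v\le p\le\bar p$. It generates a random source as follows. Independently for each site, draw $(p_j,v_j)\sim\Pi/(2d)$ and a uniform sign $\sigma_j$. Give $(j,\xi)$ probability
$$\frac{p_j+\xi\sigma_j\sqrt{v_j}}{2\Gamma},\qquad\Gamma=\sum_jp_j .$$
We use
$$\Pi_1=d\,\delta_{(1/d,\,1/d^2)}+\nu_1+(d-n_0)\delta_{(0,0)},\qquad \Pi_0=d\,\delta_{(1/d,\,0)}+\nu_0+(d-n_0)\delta_{(0,0)},$$
where $\nu_0$ and $\nu_1$ have equal mass $n_0\le\tau/\bar p$ and are chosen in Step 2. Sites from the first component are *light*, and those from the second are *heavy*.

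Let $\mathcal E$ be the event that $\sum_{\rm light}p_j\ge1/2$ and $\sum_{\rm heavy}p_j\le2\tau$. The first sum has mean $1$ and variance at most $1/d$. The second has mean at most $\tau$ and variance at most $\tau\bar p$. Hence $\Pr[\mathcal E]=1-o(1)$.

A *real* source is generated from $\Pi_1$, and a *decoy* from $\Pi_0$, both conditioned on $\mathcal E$.

**Step 2: indistinguishability.** Let $N_0=\lfloor1/(4\bar p)\rfloor$. We choose $\nu_0,\nu_1$ so that $N_0+1$ draws from a random real source and from a random decoy have laws within total variation $1/100$.

Drop the conditioning, and consider independent Poisson counts with means $(p_j\pm\sigma_j\sqrt{v_j})/(2\bar p)$. On $\mathcal E$, their total has mean at least $1/(2\bar p)$, so it exceeds $N_0$ with probability $1-o(1)$. Listing the counted items in random order gives independent draws from the source. It therefore suffices to make the laws of the two count arrays $1/200$-close.

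*Case $r=r_2$.* Take $\nu_0=\nu_1=(\tau/\bar p)\delta_{(\bar p,0)}$, and consider the pair of counts at one site.

- Pairs with total $t\le1$ have the same probability under both laws, by sign symmetry.
- For $t\ge2$, the absolute differences over pairs with total $t$ sum to at most $r^{-t}/t!$.
- The heavy component alone gives each such pair probability at least $\frac{\tau}{2er}2^{-t}/t!$.

The $\chi^2$ divergence at one site is therefore at most
$$\frac{2er}\tau\sum_{t\ge2}\frac{(2/r^2)^t}{t!}=O\Big(\frac1{\tau r^3}\Big).$$
Over $2d$ independent sites, the KL divergence is $O(1/(\tau C_\tau^3))$. Pinsker's inequality gives the claim for large $C_\tau$.

*Case $r=r_1$.* Let $\bar v=9D^2\bar p/(\tau d)$, which is at least $1/d^2$. Consider the box $[\bar p/D^2,\bar p]\times[0,\bar v]$. On it,
$$v/p^2\le b^2:=\frac{9D^6}{\tau r}=\frac1{100u}. \tag{4}$$

Let $Q(p,v)$ be a polynomial of degree at most $D$ in each variable, bounded by $1$ in absolute value on the box. By the extremal property of Chebyshev polynomials, for $v\in[0,\bar v]$,
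$$|Q(1/d,v)|\le T_D\Big(\frac{D^2+1}{D^2-1}\Big)\le\Big(\frac{D+1}{D-1}\Big)^D\le9 .$$
Markov's inequality for derivatives of polynomials then gives $|\partial_vQ(1/d,v)|\le18D^2/\bar v$. So the linear functional
$$Q\mapsto d\,\big(Q(1/d,1/d^2)-Q(1/d,0)\big)$$
has norm at most $18D^2/(d\bar v)=2\tau/\bar p$.

By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure on the box of total variation at most $2\tau/\bar p$. Let $\nu_0$ and $\nu_1$ be its positive and negative parts. Taking $Q=1$ shows that their masses are equal, and hence at most $\tau/\bar p$. By construction, $\Pi_0$ and $\Pi_1$ give the same integral to every such polynomial.

Given $(p,v,\sigma)$, the count pair $(t_+,t_-)$ has probability
$$e^{-p/\bar p}\prod_\pm\frac{\big((p\pm\sigma\sqrt v)/(2\bar p)\big)^{t_\pm}}{t_\pm!}.$$
Expand the exponential, with summation index $t_0$, and average over $\sigma$. The terms with $t_0+t_++t_-\le D$ are polynomials of the matched kind. The absolute values of all the other terms, over all count pairs, sum to at most
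$$\sum_{t>D}2^t/t!\le e^42^{-D}.$$
The count arrays are thus within total variation $2de^42^{-D}=o(1)$.

**Step 3: a real source has small risk.** On the $4d$ possible values of $z$, prescribe $g(z)=1$. Prescribe $h(z)=3\sigma_{|z|}\operatorname{sign}(z)$ at light sites and $h(z)=0$ elsewhere.

The Gaussian Gram matrix on distinct integers has least eigenvalue at least $1-2\sum_{t\ge1}e^{-t^2}>1/5$. These values therefore have interpolants with
$$\|h\|^2+\|g\|^2\le5(36d+4d)\le\Lambda^2.$$
At light sites $h=3y$, so the surrogate loss is $0$. At heavy sites it is $3/2$, and their total probability is at most $4\tau$. The surrogate risk is at most $6\tau=\theta/20$.

If a real source is present, (1) therefore implies $R(\hat f)\le\theta/10$. Encode the prediction on a test example as $\hat y\in\{-1,0,1\}$, with $0$ for rejection. Then $\mathbb E[y\hat y]\ge1-R(\hat f)/\theta\ge0.9$. Averaging over training runs, of which at least $2/3$ succeed, gives $\mathbb E[y\hat y]\ge4/15$.

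**Step 4: removing the real source.** In world 0, all sources are independent decoys. In world 1, the source at a uniformly random index $I$ is real instead.

Give each source a sequence of independent draws. Its first draw is used in the test example, and the later ones answer queries. Couple the worlds so that everything except source $I$ is shared, and the first $N_0+1$ draws of source $I$ agree with probability at least $0.99$.

In world 0, the index $I$ is independent of the run. Feature $I$ is thus queried more than $N_0$ times with probability at most $4B\bar p/K\le0.01$. So $y\hat y$ agrees in the two worlds with probability at least $0.98$, and
$$\mathbb E_0[y\hat y]\ge4/15-0.04>1/5. \tag{5}$$

**Step 5: decoys cannot achieve (5).** If $r=r_2$, the decoys are independent of $y$, and the left side of (5) is zero. Assume $r=r_1$.

We use the following bound twice. Suppose we condition on information, independent of the test label, that fixes the learned rule and the test sites. Suppose the test bits $\xi_i$ of the retained features are then independent, with means $m_i\in[-1/2,1/2]$. The KL divergence between the laws of $(\xi_i)$ and $(-\xi_i)$ is
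$$\sum_i m_i\log\frac{1+m_i}{1-m_i}\le3\sum_i m_i^2.$$
The rule sees only $(y\xi_i)$. Pinsker's and Jensen's inequalities give
$$\mathbb E_0[y\hat y]\le\Big(2\,\mathbb E\sum_im_i^2\Big)^{1/2}. \tag{6}$$

*If $u=s$*, condition on the sources, the training run and the test sites. By (4), $\sum m_i^2\le sb^2=1/100$. Then (6) contradicts (5).

*If $u=\sqrt K$*, condition on all pairs $(p,v)$, the training run and the test sites, but not on the signs. The signs are independent a priori, and each query contributes a likelihood factor involving only one sign. So they remain independent a posteriori.

Let $\hat\sigma_{ij}$ be the posterior mean of the sign at site $j$ of source $i$. An observation $\xi$ at a site with bias $\beta=\sqrt v/p\le b$ changes only that site's posterior mean, by
$$\frac{\beta\xi(1-\hat\sigma^2)}{1+\beta\xi\hat\sigma}.$$
This has absolute value at most $2b$. Posterior means are martingales starting at zero, so $\mathbb E\sum_{i,j}\hat\sigma_{ij}^2\le4b^2B$.

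On $\mathcal E$, every site has probability at most $2\bar p$. Also $|m_i|\le b|\hat\sigma_{ij_i}|$. Hence
$$\mathbb E\sum_im_i^2\le8\bar pb^4B=\frac{8\bar pB}{10^4K}<\frac1{100}.$$
Again (6) contradicts (5). ∎

### A.4. Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, let $\rho^*=\min\{s,\sqrt K,\Lambda^{2/3}\}$. By (2), Theorem 1 with accuracy $\varepsilon/G$ and $\delta=1/3$ achieves (1). It retains at most $C_0\rho$ candidates, for some $C_0=C_0(\theta,\varepsilon)\ge1$.

If $\rho^*\ge C_0$, take $\rho=\rho^*/C_0$. At most $s$ candidates are retained, and $K/\rho+\rho\le(C_0+1)K/\rho^*$.

Otherwise, buy all candidates on $O_{\theta,\varepsilon}(\Lambda^2\log 2K)$ examples and minimize the empirical surrogate risk over $\bigcup_i\mathcal F_i$. Reject when $g\le0$, and otherwise predict the sign of $h$. This rule uses one candidate, and its loss is at most $\ell_{surr}$. The usual Rademacher bound gives (1), at cost $\tilde O(K\Lambda^2)=\tilde O(K\Lambda^2/\rho^*)$. ∎

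### A.5. Proof of Theorem 4

We obtain excess risk $O(\varepsilon)$ and then rescale $\varepsilon$. Fix a competitor $f^*=W^*\Phi_{a^*}$ within $\varepsilon$ of the best, and let $n=\Lambda^2/\rho$.

**Setup.** Draw a pool of $m=O_q(\Lambda^2L/\varepsilon^2)$ examples. Buy all candidates on $O(nL)$ random pool examples, and form the operator $A_a$ of Lemma 3 for each $\Phi_a$. Define
$$\mathcal W_a=\{W:\|WA_a^{1/2}\|_{\rm HS}^2\le6\rho\}.$$
A Chernoff bound gives $\hat{\mathbb E}\|f^*\|^2\le2\rho$, so $W^*\in\mathcal W_{a^*}$ by Lemma 3. Every $W\in\mathcal W_a$ satisfies $\hat{\mathbb E}\|W\Phi_a\|^2\le12\rho$ and $\|W\|_{\rm HS}\le\sqrt6\Lambda$.

Let $\ell_\varepsilon(u,y)=\min_v\{\ell(v,y)+\|u-v\|^2/(2\varepsilon)\}$ be the Moreau envelope. It is convex, $1$-Lipschitz, $(1/\varepsilon)$-smooth and within $\varepsilon/2$ of $\ell$. For a function $F$ known on the pool, put $\mathcal L(F)=\hat{\mathbb E}\ell_\varepsilon(F,y)$ and $r=\nabla\ell_\varepsilon(F,y)$, and define
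$$\chi_a(F)=\sqrt{6\rho}\,\big\|\hat{\mathbb E}[r\otimes A_a^{-1/2}\Phi_a]\big\|,\qquad v_a(F)=\mathcal L(F)-\hat{\mathbb E}\langle r,F\rangle-\chi_a(F).$$
The number $v_a(F)$ is the minimum over $\mathcal W_a$ of the linearization of $\mathcal L$ at $F$. Hence
$$v_a(F)\le\min_{W\in\mathcal W_a}\mathcal L(W\Phi_a). \tag{7}$$

**One episode.** Initially all models are active. An episode starts from $F_0=0$ and takes $T=\lceil96\rho/\varepsilon^2\rceil$ Frank–Wolfe steps.

At step $t$, buy $\lceil CL\rceil$ random active models on the pool, and choose among them the model $a_t$ with the largest $\chi_a(F_t)$. Move a fraction $\lambda_t=2/(t+2)$ toward the minimizer of the linearization over $\mathcal W_{a_t}$. Smoothness gives
$$\mathcal L(F_{t+1})\le(1-\lambda_t)\mathcal L(F_t)+\lambda_tv_{a_t}(F_t)+24\rho\lambda_t^2/\varepsilon .$$
Let $t^*$ maximize $v_{a_t}(F_t)$. Induction gives $\mathcal L(F_t)\le v_{a_{t^*}}(F_{t^*})+96\rho/(\varepsilon(t+2))$ for $t\ge1$. In particular,
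$$\mathcal L(F_T)\le v_{a_{t^*}}(F_{t^*})+\varepsilon.$$

**Elimination.** The vector $r\otimes A_a^{-1/2}\Phi_a$ satisfies the hypotheses of Lemma 4. So all scores $\chi_a(F_{t^*})$ can be estimated within $\varepsilon$ from $O(\Lambda\sqrt\rho L/\varepsilon^2)$ common random pool examples. If $J'$ models are active, remove the $\lceil J'/2\rceil$ with the smallest estimates.

A random active model reaches the $\lceil J'/2\rceil$-th smallest true score with probability at least $1/2$. By a union bound, $a_t$ reaches it at every step of every episode, except with probability $\delta/10$. Each removed model then has $\chi_a(F_{t^*})\le\chi_{a_{t^*}}(F_{t^*})+2\varepsilon$. By (7),
$$\mathcal L(F_T)\le\min_{W\in\mathcal W_a}\mathcal L(W\Phi_a)+3\varepsilon.$$

**Output.** After at most $\lfloor\log_2J\rfloor+1$ episodes, every model has been removed, including $a^*$. Return the episode output with the least $\mathcal L$. Its pool risk exceeds that of $f^*$ by $O(\varepsilon)$.

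Both functions lie in the convex hull of the $J$ balls of radius $\sqrt6\Lambda$. The vector contraction inequality [23] bounds the Rademacher complexity of a $1$-Lipschitz loss by $\sqrt2$ times the sum of the complexities of the $q$ coordinates. With Lemma 5 and bounded differences, this transfers the comparison to $\mathcal D$ with error $O(\varepsilon)$.

Summing the purchases gives the stated budget. Every step consists of linear algebra on kernel matrices and proximal evaluations. ∎

### A.6. Proof of Lemma 1

Write $\|w\|_A^2=\langle w,Aw\rangle$. On the event of Lemma 3, every $w$ satisfies
$$\|w\|\le\sqrt n\|w\|_A,\qquad\mathbb E\langle w,V\rangle^2\le2\|w\|_A^2,\qquad|\mathbb E\langle w,V\rangle|\le\chi\|w\|_A/\sqrt\rho. \tag{8}$$

**Sample size.** The vector $A^{-1/2}V$ satisfies the hypotheses of Lemma 4, so (T1) needs $O(\sqrt n\rho L'/\alpha^2)$ copies. Since $\rho\le\Lambda^{2/3}$, we have $\rho\le\sqrt n$, and this is $O(nL'/\alpha^2)$.

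Next, $\log|\mathcal N|\le(24n'/H)\log(n'(2\Lambda+3))$ and $H\le n'$. So (T2) needs $O(n'L'/\alpha^2)$ copies. This gives the stated total.

**Accuracy of (T2).** Let $X=[\langle\tilde w,V\rangle]$. Then $|X-2\eta X^2|\le2|X|\le4H$. Put $t=\log(8|\mathcal N|/\delta)$, and let $N$ be the sample size of (T2). By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, each sample mean in (T2) deviates from its expectation by at most
$$\sqrt{8t\,\mathbb EX^2/N}+6Ht/N\le\eta\,\mathbb EX^2+\frac{3t}{\eta N}\le\eta\,\mathbb EX^2+\frac\alpha8 .$$
Thus, for all $\tilde w\in\mathcal N$,
$$\mathbb E\psi_3(\langle\tilde w,V\rangle)-\frac\alpha8\ \le\ \text{sample mean}\ \le\ \mathbb E\psi_1(\langle\tilde w,V\rangle)+\frac\alpha8. \tag{9}$$

**A kept vector is useful.** If (T2) fires, this follows from (9).

If (T1) fires, then $\chi\ge\alpha/16$. Choose $w$ with $\|w\|_A=\sqrt\rho$ and $\mathbb E\langle w,V\rangle=\chi$. By (8), $\|w\|\le\Lambda$ and $\mathbb E\langle w,V\rangle^2\le2\rho$. Since $u-[u]\le u^2/(8H)$, we have $\psi_1(u)\ge u-u^2/(4H)$. Therefore
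$$\mathbb E\psi_1(\langle w,V\rangle)\ge\frac{\alpha}{16}-\frac{\rho}{2H}=\frac{\alpha}{32}.$$

**An informative vector is kept.** Fix a witness $w$ before sampling, and let $U=\langle w,V\rangle$. Then $\mathbb EU_-\le1$ and $\mathbb E\min\{U,H\}\ge\alpha$.

If $\mathbb E\min\{|U|,H\}>4$, scale $w$ down until this expectation equals $4$. Afterwards, $\mathbb E\min\{U,H\}\ge4-2\mathbb EU_-\ge2$. In either case we may assume
$$\mathbb E\min\{|U|,H\}\le4,\qquad\mathbb E\min\{U,H\}\ge\alpha. \tag{10}$$
Put $c_l=\langle w,V_l\rangle$. By a Chernoff bound, $\frac1{n'}\sum_l\min\{|c_l|,H\}\le8$ except with probability $\delta/4$.

We now approximate $w$ by an element of $\mathcal N$, starting from the identity
$$w=\frac1{n'}\sum_lc_lA^{-1}V_l+\frac1nA^{-1}w .$$
The last term has squared $A$-norm at most $\|w\|^2/n\le\rho$.

Round each $c_l$, independently and without bias, to an adjacent multiple $\tilde c_l$ of $H$. Then
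$$\Pr[\tilde c_l\ne0]\le\min\{|c_l|,H\}/H,\qquad\operatorname{Var}\tilde c_l\le H\min\{|c_l|,H\}.$$
The expected number of nonzero coefficients is at most $8n'/H$. Since $\|A^{-1}V_l\|_A^2\le n$, the rounding error has expected squared $A$-norm at most $8Hn/n'\le\rho/3$.

By Markov's inequality, some rounding has at most $24n'/H$ nonzero coefficients and error of $A$-norm at most $\sqrt\rho$. The corresponding $\tilde w=\frac1{n'}\sum_l\tilde c_lA^{-1}V_l$ satisfies $\|w-\tilde w\|_A\le2\sqrt\rho$. By (8), $\|\tilde w\|\le3\Lambda$, so $\tilde w\in\mathcal N$.

Suppose (T1) does not fire, so that $\chi\le\alpha/8$. Let $\tilde U=\langle\tilde w,V\rangle$ and $Z=U-\tilde U$. By (8), $|\mathbb EZ|\le\alpha/4$ and $\mathbb EZ^2\le8\rho$. Checking the cases $\tilde U\le2H$ and $\tilde U>2H$ gives
$$\min\{U,H\}\le[\tilde U]+Z+(-Z-H)_+\le[\tilde U]+Z+\frac{Z^2}{4H}.$$
With (10), this yields $\mathbb E[\tilde U]\ge\alpha-\alpha/4-\alpha/8=5\alpha/8$ for the clipped variable $[\tilde U]$.

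Moreover, $|[\tilde U]|\le2\min\{|U|,H\}+|Z|$, so $\mathbb E\big([\tilde U]^2\big)\le32H+16\rho\le33H$. Hence
$$\mathbb E\psi_3(\tilde U)\ge5\alpha/8-99\eta H\ge\alpha/2.$$
By (9), (T2) fires. The four events used above each fail with probability at most $\delta/4$. ∎

### A.7. Proof of Lemma 2

**Number of updates.** Let $\phi(u)=e^{-u}$ for $u\ge0$ and $\phi(u)=1-u$ for $u<0$. Then $-\phi'(u)=\omega(u):=\min\{1,e^{-u}\}$. We have $\omega\le\phi$, and $\phi''\le\omega$ almost everywhere. For $|t|\le1/2$, it follows that
$$\phi(u+t)\le\phi(u)-\omega(u)(t-t^2).$$

An update changes $yF$ by $t=\eta[\langle w,y\Phi_a\rangle]$, which has $|t|\le1/2$. Before the update, $\hat{\mathbb E}\omega>1-\alpha\ge1/2$. So $\hat{\mathbb E}\phi(yF)$ decreases by at least
$$\eta\,\hat{\mathbb E}\omega\cdot\mathbb E\psi_1(\langle w,V_a\rangle)\ge\eta\alpha/64 .$$
This potential starts at $1$ and exceeds $1-\alpha$ before every update. There are therefore at most $T=64/\eta+1=O(\rho/\alpha^2)$ updates, and $\eta T\le65$.

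**Queries.** Step 3 runs at most $T+\log_2J+1$ times, at cost at most $Mkm$ each. By Lemma 1, each of the $O(L)$ screenings costs $O(K\Lambda^2L^2/(\rho\alpha^3))$, since the draws are shared between models. This gives the stated bound.

**Part 1.** Write $S=S(yF)=yS(F)$. At the return, $\hat{\mathbb E}S_+=1-\hat{\mathbb E}\omega\ge\alpha$ and $\hat{\mathbb E}\phi(yF)\le1$.

The inequality $-\log(1-t)\ge t+t^2/2$ gives $\phi(yF)-1\ge-S+S_-^2/2$. Therefore
$$\hat{\mathbb E}S\ge\max\Big\{\tfrac12(\hat{\mathbb E}S_-)^2,\ \alpha-\hat{\mathbb E}S_-\Big\}\ge\frac{\alpha^2}8 .$$

The function $F/65$ lies in the convex hull of the functions $[\langle w,\Phi_a\rangle]$ with $\|w\|\le3\Lambda$. The map $S(\cdot)$ is bounded and $1$-Lipschitz. By Lemma 5, contraction and bounded differences, the pool average and the $P$-expectation of $yS(F)$ differ by $O(\Lambda\sqrt{L/m})$, uniformly over this hull. By the choice of $m$, this is at most $\alpha^2/16$, which proves part 1.

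**Part 2.** Suppose some fixed $a$ and $\|w\|\le\Lambda$ have $\mathbb E_P\min\{U,1\}>3\alpha$, where $U=y\langle w,\Phi_a\rangle$. By Hoeffding's inequality, $\hat{\mathbb E}\min\{U,1\}\ge2\alpha$. At each screening,
$$\hat{\mathbb E}\big[\omega\min\{U,1\}\big]\ge2\alpha-\hat{\mathbb E}[1-\omega]\ge\alpha .$$
Dividing by $\hat{\mathbb E}\omega\le1$ shows that $V_a$ is informative. By Lemma 1, model $a$ is never deactivated.

If more than half of the active models are useful, step 3 misses all of them with probability at most $2^{-M}$. By a union bound, at most half of the active models are useful whenever a screening takes place. By Lemma 1, each screening then removes at least half of the active models.

After $\lfloor\log_2J\rfloor+1$ screenings no model would remain, which contradicts the survival of model $a$. So the algorithm does not return *none*. For sufficiently large $C$, the failure probabilities above sum to at most $\delta$. ∎
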